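# A Short Proof of the Linear Scalarization Theorem for Henig Proper Efficiency w.r.t. Relatively Solid Convex Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Günther, Khazayel and Tammer introduced a Henig-type proper efficiency concept based on the intrinsic core. They characterized its solutions as the minimizers of strictly positive linear functionals, assuming that the ordering cone is relatively solid and not a subspace, that the objective is cone-convexlike, and that an intrinsic core qualification holds. We give a short, self-contained proof of this theorem. The separation of two relatively solid sets is replaced by an argument about one cone and one vector, which we carry out directly from Zorn's lemma. No separation theorem, algebraic closure or sum rule for intrinsic cores is used. The same argument gives the companion theorems on weak and classical Henig proper efficiency. Under a one-vector form of the qualification, it also applies to ordering cones with empty intrinsic core.

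**Keywords** Vector optimization · Intrinsic core · Henig proper efficiency · Weak Pareto efficiency · Linear scalarization · Order unit

**Mathematics Subject Classification** 90C29 · 90C48 · 06F20 · 52A05

## 1 Introduction

Linear scalarization is the standard way to describe the solutions of a convex vector optimization problem (see Jahn [8] and Luc [10]). The classical arguments separate two convex sets, one of which has interior points. Since many ordering cones have none, several authors work with the intrinsic core instead (see, e.g., Adán and Novo [1], Khazayel et al. [9], and Zhou, Yang and Peng [15]).

Consider the minimization of a function $f$ over a set $\Omega$, where $f$ takes values in a real linear space preordered by a convex cone $K$ that is not a subspace. Following Henig [6], a point is called properly efficient if it is efficient for some cone that dilates $K$. For dilating cones with nonempty interior, scalarization theorems are due to Luc [10], Makarov and Rachkovski [11], and El Maghri and Laghdir [3].

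Günther, Khazayel and Tammer [4] extended a concept from [15] by admitting dilating cones that are neither solid nor pointed (see [5] for duality in this setting). Their main theorem [4, Th. 5.5] assumes that $K$ is relatively solid and $f[\Omega]+K$ is convex. It states that every properly efficient point $\bar x$ with

$$f(\bar x)+\operatorname{icor}K\subseteq \operatorname{icor}(f[\Omega]+K) \tag{1}$$

minimizes $x'\circ f$ for some linear functional $x'$ that is positive on $K\setminus(-K)$. The proof in [4] is the only one known to us. It combines a separation theorem for two relatively solid convex sets with a chain of lemmas on intrinsic cores, algebraic closures and dilating cones.

Our aim is to prove the theorem without these tools. Given a dilating cone $C$ for which $\bar x$ is efficient, we form the cone

$$P=\mathbb R_+\cdot\big(f[\Omega]+K-f(\bar x)\big)+C$$

and take $k\in\operatorname{icor}K$. Efficiency gives $-k\notin P$. By (1), every element of $P$ lies below a multiple of $k$ in the preorder of $P$. These two facts force a maximal subspace disjoint from $k+P$ to be a hyperplane, and this hyperplane is the kernel of $x'$. The last step is a classical argument (see Remark 2.1). What we contribute is the direct reduction of the theorem to it.

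The paper is organized in the following way. Section 2 proves the facts on convex cones that we need, and Sect. 3 recalls the solution concepts.

Section 4 contains the scalarization results. The main theorem is Theorem 4.3, and the implication described above needs only Lemma 2.1, Proposition 2.1 and Proposition 4.1. Theorems 4.1 and 4.2 recover [4, Th. 5.2–5.4] by the same method and are not needed for Theorem 4.3. A summary follows in Sect. 5.

## 2 Preliminaries in Preordered Linear Spaces

Let $E$ be a real linear space and $E'$ the space of all linear functionals on $E$. We write $\mathbb R_+:=[0,\infty)$ and $\mathbb P:=(0,\infty)$.

### 2.1 Algebraic Interiority Notions

The core and the intrinsic core of a set $M\subseteq E$ are

$$\operatorname{cor}M:=\{z\in M\mid \forall v\in E\ \exists\varepsilon>0:\ z+[0,\varepsilon]\cdot v\subseteq M\},$$

$$\operatorname{icor}M:=\{z\in M\mid \forall v\in \operatorname{aff}(M-M)\ \exists\varepsilon>0:\ z+[0,\varepsilon]\cdot v\subseteq M\}.$$

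Both commute with translations, and $\operatorname{cor}M\subseteq\operatorname{icor}M$. One calls $M$ solid if $\operatorname{cor}M\neq\emptyset$, and relatively solid if $\operatorname{icor}M\neq\emptyset$. Choosing $v=0-y$ in the definition gives

$$0,y\in M,\quad z\in\operatorname{icor}M\quad\Longrightarrow\quad z-\varepsilon y\in M\ \text{ for some }\varepsilon>0. \tag{2}$$

This is a special case of the familiar description of the intrinsic core by line segments (see Díaz Millán and Roshchina [2, Sec. 3]).

### 2.2 Convex Cones

By a convex cone we mean a set $C\subseteq E$ with $0\in C=\mathbb R_+\cdot C=C+C$. Its lineality space is $\ell(C):=C\cap(-C)$. It is pointed if $\ell(C)=\{0\}$, and nontrivial if $\{0\}\ne C\ne E$. For a nonempty convex set $A$, the set $\mathbb R_+\cdot A$ is a convex cone. We put

$$C^+:=\{x'\in E'\mid x'\ge 0\text{ on }C\},\qquad C^{\&}:=\{x'\in E'\mid x'>0\text{ on }C\setminus\ell(C)\}.$$

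Our standing assumption on the ordering cone is that

$$K\subseteq E\text{ is a convex cone and }K\neq\ell(K). \tag{3}$$

**Lemma 2.1** *Let $C\subseteq E$ be a convex cone with $C\neq\ell(C)$. Then:*

1° $C+(C\setminus\ell(C))\subseteq C\setminus\ell(C)$.

2° $\operatorname{icor}C\subseteq C\setminus\ell(C)$.

*Proof* 1° If $c,q\in C$ and $-(c+q)\in C$, then $-q=c-(c+q)\in C$.

2° Suppose that $z\in\operatorname{icor}C$ and $-z\in C$. For every $y\in C$, (2) gives $\varepsilon>0$ with $-\varepsilon y=(z-\varepsilon y)-z\in C$. Hence $C=\ell(C)$, a contradiction. □

The next proposition supplies the functional in each of our necessary conditions.

**Proposition 2.1** *Let $P\subseteq E$ be a convex cone, and let $k\in E$ satisfy*

$$-k\notin P\qquad\text{and}\qquad P\subseteq\mathbb Rk-P. \tag{4}$$

*Then there is $x'\in P^+$ with $x'(k)=1$.*

*Proof* The set $S:=P+\mathbb Pk$ does not contain $0$. By Zorn's lemma, there is a maximal linear subspace $N$ of $E$ disjoint from $S$. Put $H:=N+P+\mathbb Pk$. Since $0\notin H$ and $H+H\subseteq H$, the sets $H$ and $-H$ are disjoint. They cover $E\setminus N$, because $N+\mathbb Ry$ meets $S$ whenever $y\notin N$.

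Suppose that some line $y+\mathbb Rk$ misses $N$. Then $\mathbb R$ is the disjoint union of the sets $\{t\mid y+tk\in H\}$ and $\{t\mid y+tk\in -H\}$. Both are open, since $\mathbb P$ is open, so one of them is $\mathbb R$. Replacing $y$ by $-y$ if necessary, we have $y+\mathbb Rk\subseteq H$. By (4), we can write $y=n+tk-p$ with $n\in N$, $t\in\mathbb R$ and $p\in P$. Then

$$0=(y-tk)-n+p\in H+N+P=H,$$

a contradiction.

Thus $E=N+\mathbb Rk$, and the sum is direct because $k\in S$. Define $x'(n+tk):=t$ for $n\in N$ and $t\in\mathbb R$. If $p=n+tk\in P$, then $t\ge0$, since otherwise $n=p-tk\in N\cap S$. □

**Remark 2.1** In substance, Proposition 2.1 is the existence of a state on a space with an order unit. This goes back to the extension theorems of M. Riesz and Krein (see Paulsen and Tomforde [12, Sec. 2.1] for a modern account). The proof above adapts the classical proof of the geometric Hahn–Banach theorem by maximality and connectedness (see Schaefer [13, Ch. II, 3.1]). Only lines parallel to $k$ are examined, so $E$ needs no topology and $P$ need not span $E$. For a broader order-theoretic treatment of convexity in linear spaces, see Scott [14].

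The following known fact (see [9, Th. 4.1]) serves only to restate the results in finite dimension. We include a proof for completeness. Closedness refers to the Euclidean topology, which in finite dimension is the convex core topology $\tau_c$ used in [4].

**Lemma 2.2** *Let $E$ have finite dimension, and let $K$ be closed and satisfy* (3). *Then $\operatorname{icor}K^+=K^{\&}$.*

*Proof* Identify $E'$ with $E$ by an inner product.

Let $x'\in\operatorname{icor}K^+$ and $q\in K\setminus\ell(K)$. Let $u$ be the point of $K$ nearest to $-q$, and put $w:=u+q\neq0$. The optimality condition $\langle w,h-u\rangle\ge0$ for $h\in K$ gives $w\in K^+$ and $\langle w,u\rangle=0$. By (2), $x'-\varepsilon w\in K^+$ for some $\varepsilon>0$. Hence $x'(q)\ge\varepsilon\langle w,q\rangle=\varepsilon\|w\|^2>0$.

Conversely, let $x'\in K^{\&}$ and $v\in\operatorname{aff}(K^+-K^+)$. Then $v$ vanishes on $\ell(K)$. So does $x'$, since it is positive on $q+\ell(K)$ for any $q\in K\setminus\ell(K)$. The set $B:=\{h\in K\mid h\perp\ell(K),\ \|h\|=1\}$ is compact, $x'$ is positive on $B$, and $K=\ell(K)+\mathbb R_+\cdot B$. Thus $x'+tv\in K^+$ for all small $t\ge0$. □

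## 3 Pareto Efficiency and Henig-type Proper Efficiency

Let $\Omega$ be a nonempty subset of a real linear space $X$, let $f:X\to E$, and let $K$ satisfy (3). We study the problem

$$f(x)\to\min\ \text{ w.r.t. }K,\qquad x\in\Omega. \tag{P}$$

The solution concepts are those of [4, Def. 3.1, 3.2, 4.1, 4.2].

**Definition 3.1** (*Pareto efficiency and weak Pareto efficiency*) The sets of efficient and of weakly efficient solutions of (P) are

$$\operatorname{Eff}(\Omega\mid f,K):=\{\bar x\in\Omega\mid \nexists x\in\Omega:\ f(\bar x)-f(x)\in K\setminus\ell(K)\},$$

$$\operatorname{WEff}(\Omega\mid f,K):=\{\bar x\in\Omega\mid \nexists x\in\Omega:\ f(\bar x)-f(x)\in \operatorname{icor}K\}.$$

Proper efficiency involves two families of generalized dilating cones:

$$\mathcal C(K):=\{C\subseteq E\mid C\text{ is a convex cone},\ C\ne\ell(C),\ K\setminus\ell(K)\subseteq\operatorname{icor}C\},$$

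$$\mathcal D(K):=\{D\subseteq E\mid D\text{ is a nontrivial convex cone},\ K\setminus\ell(K)\subseteq\operatorname{cor}D\}.$$

**Definition 3.2** (*Henig-type proper efficiency*) The sets of Henig properly efficient and of classical Henig properly efficient solutions of (P) are

$$\operatorname{PEff}(\Omega\mid f,K):=\bigcup_{C\in\mathcal C(K)}\operatorname{Eff}(\Omega\mid f,C),\qquad \operatorname{PEff}_c(\Omega\mid f,K):=\bigcup_{D\in\mathcal D(K)}\operatorname{Eff}(\Omega\mid f,D).$$

The only solid subspace of $E$ is $E$ itself, so $\mathcal D(K)\subseteq\mathcal C(K)$. Together with Lemma 2.1 (2°), this gives

$$\operatorname{PEff}_c(\Omega\mid f,K)\subseteq\operatorname{PEff}(\Omega\mid f,K)\subseteq\operatorname{Eff}(\Omega\mid f,K). \tag{5}$$

## 4 Scalarization Results

The function $f$ is called $K$-convexlike on $\Omega$ if $f[\Omega]+K$ is convex. For $T\subseteq E'$, we abbreviate

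$$\operatorname{Sol}(T):=\bigcup_{x'\in T}\operatorname{argmin}_{x\in\Omega}(x'\circ f)(x).$$

We start with the sufficient conditions. They need no convexity, and their proofs are the usual ones (cf. [4, Th. 5.1]).

**Lemma 4.1** *Let $K$ satisfy* (3). *Then:*

1° $\operatorname{Sol}(K^+\setminus\ell(K^+))\subseteq\operatorname{WEff}(\Omega\mid f,K)$.

2° $\operatorname{Sol}(K^{\&})\subseteq\operatorname{PEff}_c(\Omega\mid f,K)$.

*Proof* 1° For $x'\in K^+\setminus\ell(K^+)$, choose $y\in K$ with $x'(y)>0$. For each $z\in\operatorname{icor}K$, (2) gives $\varepsilon>0$ with $x'(z)\ge\varepsilon x'(y)>0$. Hence every minimizer of $x'\circ f$ is weakly efficient.

2° For $x'\in K^{\&}$, the half-space $D:=\{y\mid x'(y)\ge0\}$ satisfies $\operatorname{cor}D=D\setminus\ell(D)=\{y\mid x'(y)>0\}$. Hence $D\in\mathcal D(K)$, and every minimizer of $x'\circ f$ belongs to $\operatorname{Eff}(\Omega\mid f,D)$. □

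Our first application of Proposition 2.1 concerns efficient and weakly efficient solutions.

**Theorem 4.1** *Let $K$ satisfy* (3), *let $f$ be $K$-convexlike on $\Omega$, and let $f[\Omega]+K$ be relatively solid. Then:*

1° $\operatorname{Eff}(\Omega\mid f,K)\subseteq\operatorname{Sol}(K^+\setminus\{0\})$.

2° *If $K$ is relatively solid, then $\operatorname{WEff}(\Omega\mid f,K)\subseteq\operatorname{Sol}(K^+\setminus\{0\})$, with equality if in addition $K^+$ is pointed.*

3° *If $K$ is relatively solid, then every weakly efficient $\bar x$ satisfying* (1) *belongs to $\operatorname{Sol}(K^+\setminus\ell(K^+))$. If in addition all weakly efficient points satisfy* (1), *then $\operatorname{WEff}(\Omega\mid f,K)=\operatorname{Sol}(K^+\setminus\ell(K^+))$.*

*Proof* Put $Q:=K\setminus\ell(K)$ for 1°, and $Q:=\operatorname{icor}K$ for 2° and 3°. By Lemma 2.1 and the definition of the intrinsic core, the nonempty set $Q$ satisfies $0\notin Q$ and $\mathbb P\cdot Q+K\subseteq Q$. Let $\bar x\in\Omega$ be such that $f(\bar x)-f(x)\notin Q$ for all $x\in\Omega$. Put

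$$A:=f[\Omega]+K-f(\bar x)\supseteq K,\qquad P:=\mathbb R_+\cdot A,$$

and take $k\in\operatorname{icor}A$. By (2), $P\subseteq\mathbb Rk-P$.

Suppose that $-k\in P$, and take $q\in Q$. By (2), $-\varepsilon q=(k-\varepsilon q)-k\in P$ for some $\varepsilon>0$. So there are $\lambda\ge0$, $x\in\Omega$ and $h\in K$ with

$$\lambda\big(f(\bar x)-f(x)\big)=\varepsilon q+\lambda h\in Q.$$

This forces $\lambda>0$ and $f(\bar x)-f(x)\in Q$, a contradiction.

Proposition 2.1 now gives $x'\in P^+\subseteq K^+$ with $x'(k)=1$. Since $x'\ge0$ on $A$, the point $\bar x$ minimizes $x'\circ f$. In 3°, condition (1) allows us to choose $k\in\operatorname{icor}K$, and then $x'\notin\ell(K^+)$. The equalities follow from Lemma 4.1 (1°). □

**Remark 4.1** Assertions 2° and 3° are [4, Th. 5.2]. Assertion 1° contains [4, Th. 5.3], where it is also required that $K$ be relatively solid or $f[\Omega]+K$ be solid.

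We now turn to proper efficiency. The next proposition is the central step, and it does not require $K$ to be relatively solid.

**Proposition 4.1** *Let $K$ satisfy* (3), *let $f$ be $K$-convexlike on $\Omega$, and let $\bar x\in\operatorname{Eff}(\Omega\mid f,C)$ with $C\in\mathcal C(K)$. Assume that some $k\in K\setminus\ell(K)$ satisfies*

$$f(\bar x)+k\in\operatorname{icor}(f[\Omega]+K)\qquad\text{or}\qquad k\in\operatorname{cor}C. \tag{6}$$

*Then $\bar x\in\operatorname{Sol}(K^{\&})$.*

*Proof* The set $A:=f[\Omega]+K-f(\bar x)$ is convex and contains $0$. Hence $P:=\mathbb R_+\cdot A+C$ is a convex cone containing $A\cup C$. We verify (4).

Suppose that $-k\in P$. Then there are $\lambda\ge0$, $x\in\Omega$, $h\in K$ and $c\in C$ with

$$\lambda\big(f(\bar x)-f(x)\big)=(k+\lambda h)+c.$$

By Lemma 2.1, we have $k+\lambda h\in K\setminus\ell(K)\subseteq\operatorname{icor}C\subseteq C\setminus\ell(C)$, and so the right-hand side lies in $C\setminus\ell(C)$. Thus $\lambda>0$ and $f(\bar x)-f(x)\in C\setminus\ell(C)$, which contradicts the efficiency of $\bar x$.

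Next, each $y\in A\cup C$ satisfies $k-\varepsilon y\in P$ for some $\varepsilon>0$. In the first case of (6), this follows from (2), because $k\in\operatorname{icor}A\cap\operatorname{icor}C$. In the second case, it follows from the definition of the core. So the convex cone $\mathbb Rk-P$ contains $A\cup C$, and therefore contains $P$.

Proposition 2.1 gives $x'\in P^+$ with $x'(k)=1$. Since $x'\ge0$ on $A$, the point $\bar x$ minimizes $x'\circ f$ on $\Omega$. For $q\in K\setminus\ell(K)\subseteq\operatorname{icor}C$, (2) gives $\varepsilon>0$ with $q-\varepsilon k\in C$, so $x'(q)\ge\varepsilon>0$. Thus $x'\in K^{\&}$. □

The second case of (6) yields [4, Th. 5.4].

**Theorem 4.2** *Let $K$ satisfy* (3), *and let $f$ be $K$-convexlike on $\Omega$. Then $\operatorname{PEff}_c(\Omega\mid f,K)=\operatorname{Sol}(K^{\&})$. If $E$ has finite dimension and $K$ is closed, this set equals $\operatorname{Sol}(\operatorname{icor}K^+)$.*

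*Proof* For $C\in\mathcal D(K)$, every $k\in K\setminus\ell(K)$ lies in $\operatorname{cor}C$. Apply Proposition 4.1, Lemma 4.1 (2°) and Lemma 2.2. □

The first case of (6) yields the main theorem, [4, Th. 5.5].

**Theorem 4.3** *Let $K$ be relatively solid and satisfy* (3), *and let $f$ be $K$-convexlike on $\Omega$. Then:*

1° *Every $\bar x\in\operatorname{PEff}(\Omega\mid f,K)$ with $f(\bar x)+\operatorname{icor}K\subseteq\operatorname{icor}(f[\Omega]+K)$ belongs to $\operatorname{Sol}(K^{\&})$.*

2° *If $f[\operatorname{PEff}(\Omega\mid f,K)]+\operatorname{icor}K\subseteq\operatorname{icor}(f[\Omega]+K)$, then $\operatorname{PEff}(\Omega\mid f,K)=\operatorname{Sol}(K^{\&})$.*

3° *If the hypothesis of* 2° *holds, $E$ has finite dimension and $K$ is closed, then $\operatorname{PEff}(\Omega\mid f,K)=\operatorname{Sol}(\operatorname{icor}K^+)$.*

*Proof* For 1°, apply Proposition 4.1 with any $k\in\operatorname{icor}K\subseteq K\setminus\ell(K)$. This also gives "$\subseteq$" in 2°, while "$\supseteq$" follows from Lemma 4.1 (2°) and (5). Lemma 2.2 turns 2° into 3°. □

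**Remark 4.2** The proof of assertion 1° in [4] uses the following ingredients, none of which occurs in our proof of it:

- the separation theorem for two relatively solid convex sets [4, Prop. 2.2], which rests on the support theorem in Holmes [7];
- the description of proper efficiency by weak efficiency [4, Lem. 4.4 (4°)], which rests on [4, Lem. 2.4, 3.4];
- the identity $K+\operatorname{icor}C=\operatorname{icor}C$ [4, Lem. 4.2 (3°)], which is derived through algebraic closures and results of [9];
- the extension of the separating inequality from the intrinsic cores to the full sets.

Our proof does share one device with [4]: strict positivity comes from writing $q=(q-\varepsilon k)+\varepsilon k$.

**Remark 4.3** A step such as Proposition 2.1 is to be expected in any proof, because Theorem 4.3 contains a form of the Hahn–Banach theorem. Let $p$ be sublinear on a real linear space $V$, and take

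$$\Omega=X=V,\qquad E=V\times\mathbb R,\qquad K=\{0\}\times\mathbb R_+,\qquad f(v)=(v,p(v)).$$

Then $f[\Omega]+K$ is the epigraph of $p$, we have $K\in\mathcal C(K)$, and $\bar x=0$ is efficient and satisfies (1). Normalize the functional given by the theorem so that $x'(0,1)=1$. Then $v\mapsto-x'(v,0)$ is a linear minorant of $p$.

The following infinite-dimensional variant of [4, Ex. 5.3] shows that Proposition 4.1 applies beyond the setting of Theorem 4.3, and that (6) cannot be dropped.

**Example 4.1** Let $\Omega$ be the closed unit ball of the Hilbert space $X=E=l^2\times\mathbb R$, let $f$ be the identity, and let $K=l^2_+\times\{0\}$.

First, $\operatorname{icor}K=\emptyset$. Given $u\in l^2_+$, choose indices $n_1<n_2<\cdots$ with $u_{n_j}\le4^{-j}$. Let $v_{n_j}:=2^{-j}$, and let all other coordinates of $v$ be zero. Then $v\in l^2_+$, but $u-\varepsilon v\notin l^2_+$ for every $\varepsilon>0$. By (2), $(u,0)\notin\operatorname{icor}K$.

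Now let $\bar x=(u,t)\in\operatorname{PEff}(\Omega\mid f,K)$ with $u\neq0$. By (5), $u$ has no positive coordinate, since replacing such a coordinate by $0$ would give a better feasible point. Thus $k:=(-u,0)\in K\setminus\ell(K)$. As $|t|<1$, we have $\bar x+k=(0,t)\in\operatorname{cor}(\Omega+K)$. Proposition 4.1 gives $\bar x\in\operatorname{Sol}(K^{\&})$.

Finally, let $\bar x=(0,1)$. The cone $C:=\{(v,0)\mid\sum_n2^{-n}v_n\ge0\}$ belongs to $\mathcal C(K)$, and $\Omega\cap(\bar x-C)=\{\bar x\}$. So $\bar x$ is properly efficient. Take any $x'\in K^{\&}$ and a unit vector $e\in K$. Along the feasible curve $\theta\mapsto(\cos\theta)\bar x-(\sin\theta)e$, the derivative of $x'$ at $\theta=0$ is $-x'(e)<0$. Hence $\bar x\notin\operatorname{Sol}(K^{\&})$.

## 5 Conclusions

We proved the scalarization theorems [4, Th. 5.2–5.5] under their original hypotheses, using one statement about a cone and a vector. In each case, efficiency gives the first condition in (4), and an interiority assumption gives the second. The necessary conditions rely only on the definitions, Zorn's lemma and the connectedness of $\mathbb R$.

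The proof also shows that the relative solidness of $K$ in Theorem 4.3 serves only to provide one vector $k\in K\setminus\ell(K)$ satisfying (6). It would be interesting to know whether the duality theory of [5] can be shortened in the same way.
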